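# When quasilinear differential-algebraic systems are generically controllable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\ell$ equations $E(x)\dot x=A(x)+B(x)u$ in $n$ states and $m\ge1$ unconstrained inputs, with absolutely continuous $x$ and locally integrable $u$. The coefficients are smooth, or polynomials of degree at most $d$ where $d>2n$. No constant rank assumption is made. For five controllability concepts we find all $(\ell,n,m)$ for which the concept is generic. With $k=n+m-\ell$, complete controllability is generic if, and only if, $k\ge2$ and $n<(k+1)(k+2)/2$. The quadratic threshold is caused by singular points which no solution can leave and no small perturbation can remove.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\ell,n,m$ | positive integers, the numbers of equations, states and inputs |
| $N,\ k,\ \kappa$ | $:=n+m$, $\ :=n+m-\ell$, $\ :=\frac12(k+1)(k+2)$ |
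| $\underline j$ | $:=\{1,\dots,j\}$ |
| $e_i$ | the $i$-th unit vector |
| $\pi$ | the projection onto the first $n$ coordinates |
| $\partial_\xi$ | the derivative in the direction $\xi$ |
| $\Sigma^d$ | the triples $F=(E,A,B)$ of maps from $\mathbb R^n$ to $\mathbb R^{\ell\times n}$, $\mathbb R^\ell$, $\mathbb R^{\ell\times m}$ which are polynomial of degree at most $d$, or smooth if $d=\infty$ |
| $j^r_xF\in\Sigma^r$ | the Taylor polynomial of order $r$ of $F(x+\cdot)$ at $0$ |
| $M$ | $:=[E,-B]$ |
| $\mathcal R$ | $:=\{x\in\mathbb R^n : \operatorname{rk}M(x)=\ell\}$, the *regular* points; all other points are *singular* |

## 1 Introduction

The subject of this paper is the class of quasilinear differential-algebraic equations (DAEs)
$$E(x)\dot x=A(x)+B(x)u,\qquad (E,A,B)\in\Sigma^d. \tag{1.1}$$
A *solution* on an interval of positive length consists of a locally absolutely continuous $x$ and a locally integrable $u$ which satisfy (1.1) almost everywhere. With $w=(\dot x,u)$, the equation reads
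$$M(x)w=A(x),\qquad \dot x=\pi w .$$
We ask for which $\ell,n,m$ the controllable systems form a generic set.

For linear systems the answer is known. Wonham [Won85] treated ordinary differential equations (ODEs). Kirchhoff [Kir20] and Ilchmann and Kirchhoff [IK21] treated DAEs, and structured classes followed in [IK23, IKS23]. By [IK21], linear DAEs are generically

- freely initializable, or impulse controllable, if, and only if, $k\ge0$;
- completely, or strongly, controllable if, and only if, $k\ge1$;
- controllable in the behavioural sense if, and only if, $k\neq0$.

For nonlinear ODEs, Lobry [Lob72] and Sussmann [Sus76] showed that two generic vector fields, which may be followed in both directions, suffice in every dimension. One might therefore expect that (1.1) is generically completely controllable as soon as $k\ge2$. Our main result shows that the true condition is different. The concepts are defined in Section 5; those in (i) are local in time.

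**Theorem 1.1.** *Let $2n<d\le\infty$. In $\Sigma^d$, the set of systems (1.1) which are*

1. *(i) freely initializable, or impulse controllable, is generic if, and only if, $k\ge1$ and $n<\frac12(k+1)(k+2)$;*
2. *(ii) completely controllable, or strongly controllable, is generic if, and only if, $k\ge2$ and $n<\frac12(k+1)(k+2)$;*
3. *(iii) controllable in the behavioural sense is generic if, and only if, $k\notin\{0,1\}$. For $k<0$ this holds because a generic system has no solution.*

*Whenever a condition is violated, the corresponding concepts fail on a nonempty open set.*

For square systems, $\ell=n$, the condition in (ii) is $m\ge2$ and $n\le m(m+3)/2$. So two inputs suffice for five states but not for six. For one hundred states, generic complete controllability requires thirteen inputs, whereas one input is enough for linear DAEs.

Section 2 fixes the notion of genericity. In Section 3 we prove the generic rank properties of (1.1), and in Section 4 we steer the system within $\mathcal R$. Section 5 contains the two main steps. We construct solutions through singular points of any corank at which a first-order condition holds. We then exhibit persistent singular points of codimension $\kappa$ which cannot be left. Section 6 treats smooth systems with a fixed, constant, non-injective $E$.

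The structure theory of nonlinear DAEs, for example [KM01, CR22], works under constant rank assumptions. We know of no earlier result on generic controllability of (1.1) which includes the singular points. For $k=0$ our obstruction is the classical impasse point [CD89, Rab89].

Two further predecessors concern line fields on surfaces. Barilari, Boscain and Cannarsa [BBC22] show that leaves converging to a zero with nonzero divergence have finite length. Zelenko and Zhitomirskii [ZZ95] find spirals of infinite length at elliptic points of Martinet surfaces. The vector field in step (A) of Proposition 5.1 generalizes the characteristic vector field used in [BBC22].

The proof of Proposition 3.4 adapts Lobry's argument. The idea of differentiating along a trajectory until the codimension exceeds $n$, used in Proposition 3.5, comes from the theory of singular trajectories [BK97, CJT08].

## 2 Genericity: definitions and elementary properties

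**Definition 2.1.** For $d<\infty$, a subset of $\Sigma^d$ is *generic* if its complement lies in a proper algebraic variety [Won85]. A subset of $\Sigma^\infty$ is *generic* if it contains an open and dense set in the Whitney $C^\infty$ topology.

Generic sets are dense and closed under finite intersections. For every $d$, the systems which are $C^r$-close to a given one on a compact ball form an open set.

We use the dimension theory of semialgebraic sets [BCR98] freely. Recall that the $a\times b$ matrices of rank $\varrho$ have codimension $(a-\varrho)(b-\varrho)$. In particular,
$$\operatorname{codim}\{G\in\mathbb R^{a\times b} : \operatorname{rk}G<a\}\ge b-a+1. \tag{2.1}$$

The following standard lemma treats both notions of genericity at once.

**Lemma 2.2.** *Let $r\le d$ be finite and let $Z\subseteq\Sigma^r$ be semialgebraic of codimension at least $q$. For generic $F\in\Sigma^d$, the set $\{x : j^r_xF\in Z\}$ lies in a finite union of submanifolds of dimension at most $n-q$. It is empty if $q>n$.*

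*Proof.* Let $d<\infty$. For each $x$, the map $F\mapsto j^r_xF$ is linear and onto. Hence $\{(x,F) : j^r_xF\in Z\}$ has dimension at most $\dim\Sigma^d+n-q$. The $F$ whose fibre is nonempty and of dimension greater than $n-q$ therefore form a semialgebraic set of positive codimension. Its Zariski closure is proper. The other fibres are semialgebraic, hence finite unions of submanifolds.

Let $d=\infty$. The closure of $Z$ has a finite Whitney stratification with strata of codimension at least $q$. By Thom's transversality theorem, $x\mapsto j^r_xF$ is transverse to all strata for a dense set of $F$. This set is open because the stratified set is closed [GM88, Part I, §1.3]. The preimages of the strata are the required submanifolds. ∎

## 3 Rank properties

**Lemma 3.1.** *For generic $F\in\Sigma^d$, the matrix $B(x)$ is injective wherever $\operatorname{rk}[E,B](x)<\ell$, and $[A,B](x)$ is injective wherever $\operatorname{rk}[E,A,B](x)<\ell$.*

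*Proof.* For fixed unit vectors $\lambda\in\mathbb R^\ell$ and $\nu\in\mathbb R^m$, the equations $\lambda^\top[E,B]=0$ and $B\nu=0$ impose $N+\ell-1$ independent linear conditions. Letting $\lambda$ and $\nu$ vary gives a set of codimension at least
$$N+\ell-1-(\ell-1)-(m-1)=n+1.$$
Apply Lemma 2.2. For the second claim, replace $B$ by $[A,B]$ and $m$ by $m+1$. ∎

Let $x_0$ be a singular point of *corank* $c=\ell-\operatorname{rk}M(x_0)$. Put $V=\ker M(x_0)$, so that $\dim V=k+c$. Let the rows of $\Lambda\in\mathbb R^{c\times\ell}$ be a basis of the left kernel of $M(x_0)$. For $\xi,\eta\in\mathbb R^N$ define
$$L(\xi,\eta)=\Lambda\,\partial_{\pi\xi}M(x_0)\,\eta\in\mathbb R^c,\qquad K(\xi,\eta)=L(\xi,\eta)-L(\eta,\xi).$$

**Definition 3.2.** The singular point $x_0$ is *twisted* if one of the following holds.

- (T1) $c=1$ and $K$ does not vanish identically on $V\times V$.
- (T2) There is $y_*\in V$ such that $L(y_*,\cdot):V\to\mathbb R^c$ is onto and, with $P\subseteq V$ its kernel, the values of $K$ on $P\times P$ span $\mathbb R^c$.

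This depends neither on the choice of $\Lambda$ nor on $A$.

**Proposition 3.3.** *Let $k\ge1$ and $d\ge1$. For generic $F\in\Sigma^d$, the set $\mathcal R$ is open, dense and connected. The singular points which are not twisted lie in a finite union of submanifolds of dimension at most $n-\kappa$.*

*Proof.* The singular set is closed. By (2.1) and Lemma 2.2, it generically lies in finitely many submanifolds of codimension at least $k+1\ge2$. This gives the first claim.

By Lemma 3.1, we need only consider 1-jets for which $B(x_0)$ is injective, that is, $\pi$ is injective on $V$. The matrices $M(x_0)$ of corank $c$ have codimension $c(k+c)$. Fix one of them. Since $\pi|_V$ is injective, the linear map which sends the first derivatives of $M$ to $L|_{V\times V}$ is onto the space of bilinear maps $V\times V\to\mathbb R^c$. So we may count the remaining conditions in that space.

(A) Let $c=1$. Then (T1) fails exactly if $L$ is symmetric on $V$. The total codimension is
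$$(k+1)+\binom{k+1}2=\kappa .$$

(B) Let $c\ge2$, fix a basis of $V$, and suppose that (T2) fails.

The first possibility is that $L(y,\cdot)$ is not onto for any basis vector $y$. These conditions concern disjoint sets of coefficients. By (2.1), they have codimension at least $(k+c)(k+1)\ge\kappa$.

Otherwise $L(y,\cdot)$ is onto for some basis vector $y$. Fix the map $L(y,\cdot)$, and with it its $k$-dimensional kernel $P$. Choose a basis $\xi_1,\dots,\xi_k$ of $P$, with $\xi_1=y$ if $y\in P$. The values $L(\xi_j,\xi_i)$ with $j>i$ are still free. Hence the $c\times\binom k2$ matrix with columns $K(\xi_j,\xi_i)$ is a surjective affine function of the remaining coefficients. Its rank is less than $c$. By (2.1), the total codimension is at least
$$c(k+c)+\binom k2-c+1\ \ge\ \binom k2+2k+3=\kappa+2 .$$

The 1-jets counted in (A) and (B) form a semialgebraic set, so Lemma 2.2 applies. ∎

We say that $F$ satisfies the *Lie rank condition* if the vector fields $\pi W$, where $W$ runs through the smooth local sections of $\ker M$, span $\mathbb R^n$ together with their iterated brackets at every point of $\mathcal R$.

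**Proposition 3.4.** *For $k\ge2$ and $d\ge2n$, the Lie rank condition is generic in $\Sigma^d$.*

*Proof.* Fix a partition $\underline N=I\cup J$ with $|I|=k$. Consider the $2n$-jets at a point $x$ for which the columns $M_J$ form an invertible matrix. As coordinates on this set, we may replace the jet of $M_I$ by that of $H=-M_J^{-1}M_I$.

The vectors $e_i+\sum_{j\in J}H_{j,i}e_j$, $i\in I$, form a frame of $\ker M$. Their projections are $X_i=\pi e_i+Y_i$, where $Y_i$ has values in $U=\operatorname{span}\{\pi e_j : j\in J\}$. The jets of the $Y_i$ are among our coordinates, and the $X_i(x)$ span $\mathbb R^n$ modulo $U$.

Choose distinct $a,b\in I$, with $a\le n$ if possible. Suppose that $\xi=X_a(x)\ne0$. Then
$$\operatorname{ad}_{X_a}^sX_b(x)=\partial_\xi^sY_b(x)+\dots\in U,\qquad s\in\underline{2n}.$$
The omitted terms involve only the jet of $Y_a$ and derivatives of $Y_b$ of order less than $s$. Hence these $2n$ vectors depend submersively on the jet. By (2.1), they span $U$ outside a set of codimension at least $2n-\dim U+1>n$. The case $X_b(x)\neq0$ is symmetric.

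Finally, $X_a(x)=X_b(x)=0$ is impossible if $a\le n$. Otherwise $U=\mathbb R^n$, and this condition has codimension $2n>n$. Apply Lemma 2.2 for each partition. ∎

The next result holds for every value of $k$.

**Proposition 3.5.** *Let $d\ge n$. For generic $F\in\Sigma^d$, every solution satisfies $x(t)\in\mathcal R$ for almost all $t$. In particular, for $k<0$ a generic system has no solution.*

*Proof.* (A) We first fix notation for Schur complements. In an $a\times b$ matrix $G$, select $\varrho<\min\{a,b\}$ rows, $\varrho$ columns and one further row; $\varrho=0$ is allowed. After permutations, and where $G_{11}$ is invertible, write
$$G=\begin{bmatrix}G_{11}&G_{12}\\ g_1&g_2\\ *&*\end{bmatrix},\qquad \nu(G)=\begin{bmatrix}-G_{11}^{-1}G_{12}\\ I_{b-\varrho}\end{bmatrix},\qquad s(G)=g_2-g_1G_{11}^{-1}G_{12}.$$
Differentiation gives
$$Ds(G)[H]=\lambda^\top H\,\nu(G),\qquad \lambda^\top=[-g_1G_{11}^{-1},\,1,\,0]\neq0. \tag{3.1}$$
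If $\operatorname{rk}G=\varrho$, then $s(G)=0$ and $\operatorname{im}\nu(G)=\ker G$.

(B) Let $\mathcal H^r\subseteq\Sigma^r$ consist of the homogeneous triples of degree $r$. A *constraint of order $r$* is a triple $(Z,\varphi,X)$ with the following properties.

- $Z\subseteq\Sigma^r$ is semialgebraic of codimension at least $r+1$.
- $\varphi$ and $X$ are rational maps on $\Sigma^r$ without poles on $Z$, with values in $\mathbb R^p$ and $\mathbb R^{n\times p}$ for some $p\ge1$.
- At each point of $Z$, we have $\varphi=0$, the matrix $X$ is injective, and $D\varphi|_{\mathcal H^r}$ is onto.

We claim that for each $r$ there is a finite family of such constraints with the following property. If $F$ is as in Lemma 3.1 and $(x,u)$ is a solution, then for almost every $t$ with $x(t)\notin\mathcal R$ some member satisfies
$$j^r_{x(t)}F\in Z\qquad\text{and}\qquad 0\ne\dot x(t)\in\operatorname{im}X(j^r_{x(t)}F). \tag{3.2}$$
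The case $r=n$ and Lemma 2.2 then prove the proposition.

(C) Let $r=0$ and $G=[E,-B,-A]$. The vector $(\dot x,u,1)$ lies in $\ker G$. At a singular point this gives $\varrho:=\operatorname{rk}G=\operatorname{rk}M<\min\{\ell,N+1\}$.

For each selection as in (A), let $Z$ be the set where $\operatorname{rk}G=\varrho$, $G_{11}$ is invertible and $[A,B]$ is injective. Put $\varphi=s(G)^\top$ and $X=\pi\nu(G)$. On $Z$, the projection $\pi$ is injective on $\ker G$. Together with (3.1), this gives all required properties.

(D) Let $(Z,\varphi,X)$ be a constraint of order $r$. Since $\partial_\xi(j^r_xF)=j^r_x(\partial_\xi F)$, the matrix
$$G=D_x\big[\varphi(j^r_xF)\big]\,X(j^r_xF)\in\mathbb R^{p\times p}$$
is a rational function of $j^{r+1}_xF$ without poles over $Z$.

On the set of times where (3.2) holds, the function $t\mapsto\varphi(j^r_{x(t)}F)$ vanishes. So does its derivative, almost everywhere on that set. Writing $\dot x=X\alpha$, we obtain $G\alpha=0$ with $\alpha\neq0$. Hence $\varrho:=\operatorname{rk}G<p$.

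For each selection as in (A), let $Z'$ consist of the $(r+1)$-jets over $Z$ for which $\operatorname{rk}G=\varrho$ and $G_{11}$ is invertible. Put $\varphi'=s(G)^\top$ and $X'=X\nu(G)$. On $Z'$ we have $\varphi'=0$, and $X'$ is injective. At almost all the times above, (3.2) holds for one of these triples.

It remains to check the derivative and the codimension. Let $\sigma=D\varphi|_{\mathcal H^r}$. Adding $h\in\mathcal H^{r+1}$ to the jet changes $G\alpha$ by $\sigma(\partial_{X\alpha}h)$ for every $\alpha$. By (3.1),
$$\beta^\top D\varphi'[h]=\lambda^\top\sigma(\partial_{X'\beta}h)\qquad\text{for all }\beta\in\mathbb R^{p-\varrho}.$$
If $\beta\ne0$, then $X'\beta\neq0$, and so $\partial_{X'\beta}:\mathcal H^{r+1}\to\mathcal H^r$ is onto. Since $\sigma$ is onto and $\lambda\ne0$, the right-hand side is a nonzero functional of $h$. Thus $D\varphi'|_{\mathcal H^{r+1}}$ is onto. In particular, each fibre of $Z'$ over $Z$ has positive codimension, and $\operatorname{codim}Z'\ge r+2$. ∎

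## 4 Controllability of ordinary differential systems

On $\mathcal R$, the DAE is an ODE with driving variables, compare [CR22]. With $M^+=M^\top(MM^\top)^{-1}$, put
$$W_0=M^+A,\qquad W_i=(I-M^+M)e_i,\quad i\in\underline N. \tag{4.1}$$
Then $MW_0=A$, and $W_1,\dots,W_N$ span $\ker M$.

We use the Chow–Rashevskii theorem in the form known as normal reachability. The flow of a vector field $X$ is written $e^{\tau X}$.

**Lemma 4.1** ([Sus76]). *Let $X_1,\dots,X_q$ be smooth vector fields on a connected manifold which, together with their iterated brackets, span every tangent space. For any two points $y,y'$ there are indices $i_1,\dots,i_p$ and $\tau^*\in\mathbb R^p$ such that*
$$\tau\mapsto e^{\tau_pX_{i_p}}\circ\dots\circ e^{\tau_1X_{i_1}}(y)$$
*is defined near $\tau^*$, takes the value $y'$ at $\tau^*$, and is a submersion there.*

The following consequence is classical.

**Proposition 4.2.** *Let $\mathcal R$ be connected and let the Lie rank condition hold. For all $x_0,x_1\in\mathcal R$ and $T>0$ there is a solution on $[0,T]$ with $x(0)=x_0$ and $x(T)=x_1$.*

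*Proof.* Apply Lemma 4.1 to $\pi W_1,\dots,\pi W_N$. Replace the $j$-th flow by the time-one map of $\pi(\tau_jW_{i_j}+\delta W_0)$. By the implicit function theorem, for each small $\delta>0$ some $\tau$ still leads from $x_0$ to $x_1$. After the time change $t=\delta s$, this path is a solution of duration $p\delta$, with $w=W_0+\delta^{-1}\tau_jW_{i_j}$ on its $j$-th piece.

So the claim holds for all small $T$. In particular, there are loops at $x_1$ of every small duration. Appending finitely many of them gives any $T$. ∎

## 5 Controllability of differential-algebraic systems

The *behaviour* $\mathfrak B$ is the set of solutions on $\mathbb R$. We write $x\sim x'$ if an absolutely continuous curve $\gamma:[0,1]\to\mathbb R^n$ with $E(\gamma)\gamma'=0$ almost everywhere joins $x$ to $x'$. This is modelled on the impulse-free jumps of Chen and Trenn [CT22]. For constant $E$ it means $Ex=Ex'$, as in the linear definitions of [BR13]. If $E$ is injective near $x$, then $x$ is equivalent only to itself.

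### 5.1 Singular points

When studying a singular point $x_0$ of corank $c$, we translate it to $0$ and multiply (1.1) by a constant invertible matrix so that
$$M=\begin{bmatrix}M_1\\ M_2\end{bmatrix},\quad A=\begin{bmatrix}A_1\\ A_2\end{bmatrix},\quad \Lambda=[0,I_c],\quad M_2(0)=0. \tag{5.1}$$
Then $M_1(0)$ is onto and has kernel $V$.

**Proposition 5.1.** *If $x_0$ is twisted, there is a solution on some interval $[-t_0,t_0]$ with $x(0)=x_0$ and $x(t)\in\mathcal R$ for $t\ne0$.*

*Proof.* If $(x,u)$ solves the system $(E,-A,B)$, then $(x(-t),-u(-t))$ solves $(E,A,B)$. Since twistedness does not involve $A$, it suffices to construct the solution on $[0,t_0]$. Assume (5.1).

(A) Suppose that (T1) holds. Choose $\xi_1,\xi_2\in V$ with $K(\xi_1,\xi_2)>0$. Extend them to smooth sections $Y_1,Y_2$ of $\ker M_1$ near $0$. Put
$$g_i=M_2Y_i,\qquad \Delta=\det(MM^\top),\qquad W=g_2Y_1-g_1Y_2+\Delta\,M^\top\operatorname{adj}(MM^\top)A .$$
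Then $MW=\Delta^2A$. At a singular point near $0$, the row $M_2$ is a combination of the rows of $M_1$. So $g_1=g_2=\Delta=0$ and $W=0$ there. Since $\Delta\ge0$ vanishes to second order at $0$,
$$\operatorname{tr}D(\pi W)(0)=\partial_{\pi\xi_1}g_2(0)-\partial_{\pi\xi_2}g_1(0)=K(\xi_1,\xi_2)>0 .$$

Hence $D(\pi W)(0)$ has an eigenvalue with positive real part. By the strong unstable manifold theorem, $\pi W$ has a nonconstant integral curve $\gamma$ on $(-\infty,0]$ which stays near $0$ and tends to $0$ exponentially as $s\to-\infty$. It meets no zero of $\pi W$, so it lies in $\mathcal R$.

Define
$$t(s)=\int_{-\infty}^s\Delta(\gamma)^2,\qquad x(t(s))=\gamma(s),\qquad w=\Delta(x)^{-2}W(x).$$
Then $Mw=A$ and $\dot x=\pi w$. Moreover, $\int|w|\,dt=\int|W(\gamma)|\,ds<\infty$. With $x(0)=0$, this is the required solution.

(B) Suppose that (T2) holds. We build the solution from infinitely many almost similar pieces. For $y\in\mathbb R^N$ put
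$$M^\varepsilon(y)=\begin{bmatrix}M_1(\varepsilon\pi y)\\ \varepsilon^{-1}M_2(\varepsilon\pi y)\end{bmatrix},\qquad A^\varepsilon(y)=\begin{bmatrix}\varepsilon A_1(\varepsilon\pi y)\\ A_2(\varepsilon\pi y)\end{bmatrix}.$$
Both are smooth in $(\varepsilon,y)$, including at $\varepsilon=0$, where $M^0(y)\eta=(M_1(0)\eta,\,L(y,\eta))$.

By (T2), $M^0(y_*)$ has rank $\ell$ and kernel $P$. So $M^\varepsilon$ has rank $\ell$ on a ball $\mathcal U$ around $y_*$ for small $|\varepsilon|$. Formula (4.1), applied to $M^\varepsilon$ and $A^\varepsilon$, defines vector fields $W^\varepsilon_0,\dots,W^\varepsilon_N$ on $\mathcal U$.

For $i\ge1$, the fields $W_i^0$ have values in $V$, and at $y_*$ they span $P$. Differentiating $L(y,W^0_i(y))=0$ gives
$$L\big(y,[W_i^0,W_j^0]\big)=-K(W_i^0,W_j^0).$$
By (T2), these fields and their first brackets span $V$ at $y_*$. After shrinking $\mathcal U$, they do so on $\mathcal U\cap V$. Choose $\theta>1$ with $\theta y_*\in\mathcal U$. Lemma 4.1, applied on $\mathcal U\cap V$ to the points $y_*$ and $\theta y_*$, yields $i_1,\dots,i_p$ and $\tau^*$.

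(C) Let $\Phi(\varepsilon,\tau,\cdot)$ be the composition of the time-one maps of
$$\tau_jW^\varepsilon_{i_j}+\varepsilon W_0^\varepsilon,\qquad j\in\underline p .$$
We apply the implicit function theorem to the $V$-component of $\Phi$. For small $\varepsilon$ and small $\zeta\in V^\perp$, it gives smooth maps $\tau(\varepsilon,\zeta)$ and $g(\varepsilon,\zeta)\in V^\perp$ with
$$\Phi\big(\varepsilon,\tau(\varepsilon,\zeta),y_*+\zeta\big)=\theta\big(y_*+g(\varepsilon,\zeta)\big). \tag{5.2}$$
For $\varepsilon=0$ the flows preserve the $V^\perp$-component, so $g(0,\zeta)=\zeta/\theta$. Hence there are a small closed ball $\mathbb B\subseteq V^\perp$ around $0$ and an $\varepsilon_0>0$ such that $g(\varepsilon,\mathbb B)\subseteq\mathbb B$ for $0\le\varepsilon\le\varepsilon_0$.

Put $\varepsilon_\nu=\theta^{-\nu}\varepsilon_0$. There are $\zeta_\nu\in\mathbb B$ with
$$\zeta_{\nu-1}=g(\varepsilon_\nu,\zeta_\nu)\qquad\text{for all }\nu\ge1 .$$
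Indeed, finite sequences of this kind exist for every length, and compactness of $\mathbb B$ allows a diagonal argument. Let $z_\nu=\varepsilon_\nu(y_*+\zeta_\nu)$, so that $z_\nu\to0$.

(D) Let $y(s)$, $0\le s\le p$, be the path traced by the flows in (5.2) for $(\varepsilon_\nu,\zeta_\nu)$. Then $z=\varepsilon_\nu y$ leads from $z_\nu$ to $z_{\nu-1}$. The identity $M^{\varepsilon_\nu}(y)y'=\varepsilon_\nu A^{\varepsilon_\nu}(y)$ means
$$M(\pi z)z'=\varepsilon_\nu^3A(\pi z).$$
With $t=\varepsilon_\nu^3s$, $x=\pi z$ and $w=\dot z$, we obtain a solution in $\mathcal R$. Its duration is $p\varepsilon_\nu^3$, and $\int|w|\,dt\le C\varepsilon_\nu$ with $C$ independent of $\nu$. Both quantities are summable. The concatenation of all pieces is therefore a solution on a compact interval which starts at $0$. ∎

We now turn to the obstruction.

**Definition 5.2.** A singular point $x_0$ of corank one is a *trap* if, for some choice of $\Lambda$, the form $L$ is symmetric and positive definite on $V$ and $\Lambda A(x_0)<0$.

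**Proposition 5.3.** *No solution on an interval $[0,t_0]$ starts at a trap. A trap is equivalent under $\sim$ only to itself.*

*Proof.* Assume (5.1). Let $z:[0,t_0]\to\mathbb R^N$ be absolutely continuous with
$$z(0)=0,\qquad M(\pi z)\dot z=\sigma A(\pi z),\qquad \sigma\in\{0,1\}.$$
A solution gives such a curve, namely $z=(x,\int_0^tu)$ with $\sigma=1$. A jump gives $z=(\gamma,0)$ with $\sigma=0$. Below, $C$ denotes constants which may depend on the compact range of $z$.

Since $L$ is nondegenerate on $V$, the space
$$V'=\{\zeta\in\mathbb R^N : L(\zeta,\eta)=0\text{ for all }\eta\in V\}$$
is a complement of $V$. Write $z=y+\zeta$ with $y\in V$ and $\zeta\in V'$. The first $\ell-1$ equations give
$$M_1(0)\dot\zeta=\sigma A_1(\pi z)-\big(M_1(\pi z)-M_1(0)\big)\dot z .$$
As $M_1(0)$ is injective on $V'$, it follows that $|\dot\zeta|\le C(\sigma+|z||\dot z|)$.

By Taylor's formula and the definition of $V'$, the last equation reads
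$$\sigma A_2(\pi z)=L(y,\dot y)+L(z,\dot\zeta)+O(|z|^2|\dot z|).$$
The function $Q=\frac12L(y,y)+|\zeta|^2$ is comparable to $|z|^2$. By the symmetry of $L$ on $V$, its derivative is $L(y,\dot y)+2\langle\zeta,\dot\zeta\rangle$. Hence
$$\dot Q\le\sigma\big(A_2(\pi z)+C|z|\big)+C|\dot z|\,Q .$$

Since $\dot z$ is integrable, $Q(t)\exp(-C\int_0^t|\dot z|)$ is absolutely continuous. It is nonnegative and vanishes at $t=0$. If $\sigma=0$, it is nonincreasing, and so $z\equiv0$. If $\sigma=1$, its derivative is negative for almost all small $t$, because $A_2(0)<0$. This is impossible. ∎

Symmetry of $L$ is not an open condition at a given point. If $n\ge\kappa$, however, a perturbation only moves the points at which it holds.

**Proposition 5.4.** *Let $k\ge0$, $n\ge\kappa$ and $d\ge2$. There is a nonempty open set of systems in $\Sigma^d$, each of which has a nonempty $(n-\kappa)$-dimensional manifold of traps.*

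*Proof.* Let $p=k+1$, so that $\kappa=p+\binom p2$. Put $y=(x_1,\dots,x_p)$. Let $S(x)$ be the skew-symmetric $p\times p$ matrix whose entries above the diagonal are $x_{p+1},\dots,x_\kappa$. Consider the $(n-p)+m+1=\ell$ equations
$$\dot x_i=0\quad(i>p),\qquad 0=u,\qquad y^\top\big(I_p+S(x)\big)\dot y=-1. \tag{5.3}$$

Let $F$ be $C^2$-close to (5.3) on the closed unit ball. Write
$$M=\begin{bmatrix}M_{11}&M_{12}\\ M_{21}&M_{22}\end{bmatrix},\qquad W=\begin{bmatrix}I_p\\ -M_{12}^{-1}M_{11}\end{bmatrix},\qquad g=[M_{21},M_{22}]\,W,$$
where $M_{12}$ is the invertible block of size $\ell-1$. Put
$$\Gamma_{ij}=\partial_{\pi We_i}\,g_j,\qquad \Psi_F=\big(g,\,(\Gamma_{ij}-\Gamma_{ji})_{i<j}\big)\in\mathbb R^\kappa .$$
For (5.3) we have $g=y^\top(I_p+S)$ and $\Gamma=I_p+S$, so this map vanishes at $0$ and is a submersion there. For nearby $F$, the map $\Psi_F$ is $C^1$-close to it. Its zeros near $0$ therefore form a nonempty manifold of dimension $n-\kappa$.

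Let $x_0$ be such a zero. Then $V=\operatorname{im}W(x_0)$, so $c=1$, and we may take $\Lambda=[-M_{22}M_{12}^{-1},1](x_0)$. Differentiating $\Lambda M(x)W(x)=g(x)$ at $x_0$ gives $L(We_i,We_j)=\Gamma_{ij}(x_0)$. This matrix is symmetric and close to $I_p$, and $\Lambda A(x_0)$ is close to $-1$. So $x_0$ is a trap. ∎

### 5.2 Free initializability and impulse controllability

Solutions of nonlinear equations may blow up, so we define these two concepts locally in time.

**Definition 5.5.** The system (1.1) is *freely initializable* if for each $x_0\in\mathbb R^n$ there is a solution on some interval $[0,t_0]$ with $x(0)=x_0$. It is *impulse controllable* if the same holds with $x(0)\sim x_0$.

*Proof of Theorem 1.1(i).* The first concept implies the second.

⟸ Let $k\ge1$ and $n<\kappa$. At a regular point, solve $\dot x=\pi W_0(x)$ and put $w=W_0(x)$. By Proposition 3.3, all singular points of a generic system are twisted, so Proposition 5.1 applies to them.

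⟹ Suppose that the condition is violated. If $k\ge0$, then $n\ge\kappa$; note that $\kappa=1$ for $k=0$. By Propositions 5.3 and 5.4, impulse controllability fails on a nonempty open set.

If $k<0$, choose a constant system with $[E,A,B]$ injective. For all nearby systems this matrix is injective near $0$. Then no solution starts at $0$, and $0$ is equivalent only to itself. ∎

### 5.3 Complete and strong controllability

**Definition 5.6.** The system (1.1) is *completely controllable* if
$$\exists\,T>0\ \ \forall\,x_0,x_T\in\mathbb R^n\ \ \exists\,(x,u)\in\mathfrak B:\quad x(0)=x_0\ \wedge\ x(T)=x_T .$$
It is *strongly controllable* if the same holds with $x(0)\sim x_0$ and $x(T)\sim x_T$.

The next statement holds on both sides of the threshold. By Propositions 5.3 and 5.4, its dimension bound is sharp.

**Proposition 5.7.** *Let $k\ge2$ and $d\ge2n$. For generic $F\in\Sigma^d$ there is a finite union $\mathcal N$ of submanifolds of dimension at most $n-\kappa$ with the following property. For all $x_0,x_T\notin\mathcal N$ and all $T>0$, some $(x,u)\in\mathfrak B$ satisfies $x(0)=x_0$ and $x(T)=x_T$.*

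*Proof.* Take $F$ as in Propositions 3.3 and 3.4, and let $\mathcal N$ be the union from Proposition 3.3. Each of $x_0$ and $x_T$ is regular or twisted. Using the flow of $\pi W_0$ or Proposition 5.1, we find $t_0<T/2$ and solutions on $[-t_0,t_0]$ and $[T-t_0,T+t_0]$ with the prescribed values and with regular endpoints. By Proposition 4.2, we can join the two pieces and extend them to $\mathbb R$ by loops of duration one. ∎

For $k=1$ there is a second obstruction, which does not involve singular points.

**Lemma 5.8.** *Let $k\in\{0,1\}$ and $d\ge3$. Every system in some nonempty open subset of $\Sigma^d$ has constant solutions $(x^-,u^-)$ and $(x^+,u^+)$ such that $E$ is injective near $x^\pm$ and no solution leads from $x^-$ to $x^+$.*

*Proof.* We use systems which are $C^2$-close, on the closed ball of radius $3$, to the following ones.

(A) For $k=0$ take
$$\dot x_1=x_1(1-x_1),\qquad \dot x_i=x_i\quad(i\ge2),\qquad 0=u .$$
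On the ball, nearby systems reduce to the ODE $\dot x=\pi M^{-1}A$, and $u$ is a function of $x$. The nondegenerate equilibria $0$ and $e_1$ persist. By uniqueness, no solution leaves them.

(B) For $k=1$ take
$$\dot x=\tfrac12e_1-x+(1-|x|^2)\,x\,u_1,\qquad 0=u_j\quad(j\ge2).$$
On the ball, nearby systems reduce to $\dot x=X_0(x)+u_1X_1(x)$, and $u_2,\dots,u_m$ are functions of $(x,u_1)$. The unperturbed system has the equilibria $(x,u_1)=(\frac12e_1,0)$ and $(2e_1,-\frac14)$. Their Jacobians in $x$ are $-I$ and $-\frac14I+2e_1e_1^\top$. Both are invertible, so the equilibria persist; call them $x^-$ and $x^+$.

The unit sphere consists of equilibria of $(1-|x|^2)x$ with normal eigenvalue $-2$, so it is normally hyperbolic of every order. A compact $2$-normally hyperbolic invariant manifold persists under $C^2$-small perturbations as a $C^2$-close invariant manifold [HPS77, Theorem 4.1]. Hence $X_1$ is tangent to a $C^2$ hypersurface $\mathcal S$ close to the sphere.

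Let $h$ be a $C^2$ defining function of $\mathcal S$, negative inside and positive outside. Near $\mathcal S$ we have $|Dh\,X_1|\le C|h|$. We also have $Dh\,X_0\le0$ there, because $\langle\frac12e_1-x,x\rangle\le-\frac12$ on the sphere. Thus $\frac{d}{dt}h(x)\le C|u_1||h(x)|$ along solutions near $\mathcal S$. By Gronwall's inequality, $h(x(t))$ cannot pass from zero to positive values. Since $h(x^-)<0<h(x^+)$, the claim follows. ∎

*Proof of Theorem 1.1(ii).* Complete controllability implies strong controllability, which implies impulse controllability.

⟸ If $k\ge2$ and $n<\kappa$, then $\mathcal N=\emptyset$ in Proposition 5.7.

⟹ If the condition in (i) is violated, strong controllability fails on a nonempty open set by part (i). The only remaining case is $k=1$, which is covered by Lemma 5.8. ∎

**Remark 5.9.** (a) Integrability is the right requirement on $w$. Suppose that a solution starts at $x_0$ and that $A(x_0)\notin\operatorname{im}M(x_0)$. Multiplying the equation by a suitable left null vector of $M(x_0)$ gives $|x(t)-x_0||w(t)|\ge\alpha>0$ for almost all small $t$. Hence
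$$\alpha t\le\|w\|_{L^1(0,t)}^2\le t\,\|w\|^2_{L^2(0,t)},$$
and $w$ is not square integrable near $0$.

(b) The generic conditions behind Proposition 5.7 concern only $E$ and $B$, so its conclusion holds for every smooth $A$. The proofs of Propositions 5.3, 5.4 and 5.7 also allow $m=0$, and the statement on jumps in Proposition 5.3 does not use $A$. Taking $A=0$, we obtain a Chow theorem for singular Pfaffian systems. Let $k=n-\ell\ge2$. Among $\ell$-tuples of smooth 1-forms on $\mathbb R^n$, the property that any two points are joined by an absolutely continuous integral curve is generic if, and only if, $n<\kappa$.

### 5.4 Controllability in the behavioural sense

**Definition 5.10.** The system (1.1) is *controllable in the behavioural sense* if for all $(x^1,u^1),(x^2,u^2)\in\mathfrak B$ there are $T>0$ and an element of $\mathfrak B$ which equals $(x^1,u^1)$ for $t<0$ and $(x^2,u^2)$ for $t>T$.

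The behaviour never meets a trap, and the threshold plays no role for this concept.

*Proof of Theorem 1.1(iii).* ⟸ If $k<0$, then generically $\mathfrak B=\emptyset$ by Proposition 3.5.

Let $k\ge2$, take $F$ as in Propositions 3.3–3.5, and let $T>0$. By Proposition 3.5 there are $0<t_1<t_2<T$ with $x^1(t_1),x^2(t_2)\in\mathcal R$. Follow the first solution until $t_1$, use Proposition 4.2 on $[t_1,t_2]$, and then follow the second solution.

⟹ For $k\in\{0,1\}$, the two constant solutions of Lemma 5.8 cannot be joined. ∎

## 6 Systems with a constant singular leading matrix

A generic $E(x)$ has full rank at most points. For this reason the Outlook of [Kir20] asks about systems with singular $E$, and [IK23] answers the question for linear systems. We give a nonlinear counterpart. Here the free directions in $\ker E$ remove the quadratic threshold.

**Proposition 6.1.** *Fix a constant matrix $E$ of rank $r$, where $0<r<n$. Among smooth pairs $(A,B)$ with the Whitney topology, complete controllability is generic if, and only if, $\ell<r+m$.*

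*Proof.* Put $a=\ell-r$. After constant transformations, the system reads
$$\dot\xi=A_1(x)+B_1(x)u,\qquad 0=A_2(x)+B_2(x)u,\qquad \xi=(x_1,\dots,x_r),$$
with $a$ algebraic equations. Lemma 2.2 holds for pairs $(A,B)$ with the same proof.

⟹ If $a>m$, choose $[A_2,B_2]$ constant and injective. In a Whitney neighbourhood there are no solutions. If $a=m$, choose $\dot\xi=e_1$, $0=u$. In a Whitney neighbourhood, $x_1$ increases along every solution.

⟸ Let $a<m$. By the proof of Proposition 5.7, it suffices to show three generic properties: $\mathcal R$ is connected, the Lie rank condition holds, and every singular point satisfies the conclusion of Proposition 5.1.

(A) We have $\mathcal R=\{\operatorname{rk}B_2=a\}$. Its complement generically has codimension at least $m-a+1\ge2$, so $\mathcal R$ is connected.

(B) Where $a$ given columns of $B_2$ are independent, choose another index $i$. Let $\nu$ be the section of $\ker B_2$ with $\nu_i=1$ which is supported on $i$ and these columns. The fields $e_{r+1},\dots,e_n$ and $X=(B_1\nu,0)$ are projections of sections of $\ker M$. The jet of $B_1\nu$ depends submersively on that of the $i$-th column of $B_1$. By (2.1), the brackets $\partial_{e_n}^sX$, $s\in\underline{2n}$, span $\mathbb R^r\times\{0\}$ outside a set of codimension greater than $n$. So the Lie rank condition is generic.

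(C) If $a=0$, there are no singular points. Otherwise let $G$ consist of the first $a$ columns of $B_2$. Suppose that $\det G(x_0+se_n)$ vanishes to infinite order at $s=0$. Then the Taylor series of $G(x_0+se_n)$ has a kernel vector in $\mathbb R[[s]]^a$ with one component equal to $1$. Modulo $s^{n+1}$, this imposes $a(n+1)$ independent conditions with $(a-1)(n+1)$ free parameters, so it has codimension at least $n+1$. Thus, generically, the order of vanishing $q=q(x_0)$ is finite for every $x_0$.

Consider the points $x=x_0+se_n+(\eta,0)$ with $\eta\in\mathbb R^r$, $|\eta|\le s^{q+1}$ and small $s>0$. There $G$ is invertible, and $u=(-G^{-1}A_2,0)=O(s^{-q})$ solves the algebraic equations. With $t=s^{2q+2}$, the remaining equation is
$$\frac{d\eta}{ds}=(2q+2)\,s^{2q+1}(A_1+B_1u)=O(s^{q+1}).$$
Its solutions with $\eta(s_1)=0$ satisfy $|\eta|\le Cs^{q+2}$ for $s\ge s_1$. They therefore stay in this region up to some $s_0$ independent of $s_1$. Letting $s_1\to0$, the Arzelà–Ascoli theorem gives a trajectory which starts at $x_0$ and lies in $\mathcal R$ for $t>0$. It is absolutely continuous, and $\int|u|\,dt\le C\int_0^{s_0}s^{q+1}ds<\infty$. Negative times are obtained by replacing $A$ with $-A$, as in Proposition 5.1. ∎

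## 7 Outlook

We have not tried to minimize the degree in Theorem 1.1. Persistent traps exist already for $d=2$, and it would be interesting to know the classification for all $d\le2n$.

Two structured classes also remain open. In circuit models of the form $\frac{d}{dt}e(x)=A(x)+B(x)u$, the matrix $E$ is a Jacobian, which restricts the form $K$ and may change the threshold. For nonlinear port-Hamiltonian descriptor systems one may ask whether the linear results of [IKS23] have a counterpart. Propositions 5.1 and 5.3 hold for every individual system of the form (1.1), but the codimensions in Section 3 would have to be computed anew.

## References

[BBC22] D. Barilari, U. Boscain, D. Cannarsa. On the induced geometry on surfaces in 3D contact sub-Riemannian manifolds. *ESAIM Control Optim. Calc. Var.* 28, 2022. arXiv:2009.11748.

[BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

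[BK97] B. Bonnard, I. Kupka. Generic properties of singular trajectories. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 14:167–186, 1997.

[BR13] T. Berger, T. Reis. Controllability of linear differential-algebraic systems – a survey. In *Surveys in Differential-Algebraic Equations I*. Springer, 2013.

[CD89] L. O. Chua, A.-C. Deng. Impasse points. Part I: Numerical aspects. *Int. J. Circuit Theory Appl.* 17:213–235, 1989.

[CJT08] Y. Chitour, F. Jean, E. Trélat. Singular trajectories of control-affine systems. *SIAM J. Control Optim.* 47:1078–1095, 2008.

[CR22] Y. Chen, W. Respondek. Geometric analysis of nonlinear differential-algebraic equations via nonlinear control theory. *J. Differential Equations* 314, 2022. arXiv:2103.16711.

[CT22] Y. Chen, S. Trenn. Impulse-free jump solutions of nonlinear differential-algebraic equations. *Nonlinear Anal. Hybrid Syst.* 46, 2022.

[GM88] M. Goresky, R. MacPherson. *Stratified Morse Theory*. Springer, 1988.

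[HPS77] M. W. Hirsch, C. C. Pugh, M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583, Springer, 1977.

[IK21] A. Ilchmann, J. Kirchhoff. Differential-algebraic systems are generically controllable and stabilizable. *Math. Control Signals Systems* 33, 2021.

[IK23] A. Ilchmann, J. Kirchhoff. Relative genericity of controllability and stabilizability for differential-algebraic systems. *Math. Control Signals Systems* 35, 2023.

[IKS23] A. Ilchmann, J. Kirchhoff, M. Schaller. Port-Hamiltonian descriptor systems are relative generically controllable and stabilizable. arXiv:2302.05156, 2023.

[Kir20] J. Kirchhoff. *Linear differential-algebraic systems are generically controllable*. Bachelor thesis, arXiv:2010.09405, 2020.

[KM01] P. Kunkel, V. Mehrmann. Analysis of over- and underdetermined nonlinear differential-algebraic systems with application to nonlinear control problems. *Math. Control Signals Systems* 14:233–256, 2001.

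[Lob72] C. Lobry. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.* 22:230–237, 1972.

[Rab89] P. J. Rabier. Implicit differential equations near a singular point. *J. Math. Anal. Appl.* 144:425–449, 1989.

[Sus76] H. J. Sussmann. Some properties of vector field systems that are not altered by small perturbations. *J. Differential Equations* 20:292–315, 1976.

[Won85] W. M. Wonham. *Linear Multivariable Control*. Springer, 1985.

[ZZ95] I. Zelenko, M. Zhitomirskii. Rigid paths of generic 2-distributions on 3-manifolds. *Duke Math. J.* 79:281–307, 1995.
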